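\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inn}{\operatorname{in}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}~}

\title{On the Range of Dissemination Protocols that a Mediator\\ Can Enforce against Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source streams events to $n$ rational peers, who pay for what they upload and may collude. Nobody else sees a message between two colluders, and in an epidemic protocol that message usually repeats something the receiver already has. We determine how much of this traffic can nevertheless be enforced. The network is synchronous and reliable, the source is a trusted mediator, events lose their value when their stage ends, and $n$ is fixed while the number and size of the events grow. For every forwarding protocol that gives each peer positive utility, we give cut formulas for the gain of a coalition and for the gain of each of its members. These gains are available under every implementation with vanishing overhead. Under the decisional composite residuosity assumption, one implementation holds all polynomial-time coalitions to them, up to $o(1)$. In particular, if an event is worth more than the cost of sending $f$ copies, then eager push with fanout $f$ can be made resilient to all coalitions of up to $n-1$ peers. It can be made resilient to all $n$ peers if and only if, in expectation, at least one peer does not get to forward each event. Our implementation preserves redundancy: every copy of an event can be decoded without the others. For protocols that send a duplicate at least two rounds after the first copy, we show that this property together with resilience to pairs implies the existence of one-way functions.
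\end{abstract}

\section{Introduction}

This paper asks whether colluding peers can be made to run an epidemic dissemination protocol. In eager push, a peer that learns of an event passes it to $f$ peers chosen at random. The fanout $f$ buys robustness, and the peers pay for it in bandwidth. Systems such as BAR Gossip~\cite{bar} and LiFTinG~\cite{lifting} discourage peers from withholding their share. Vila\c{c}a and Rodrigues~\cite{vr} studied which fanouts can be sustained in a repeated game where monitoring is itself costly. With a trusted mediator, patient players and a long stream, they sustain any fanout whose cost is below a constant fraction of the benefit. They assume that peers do not collude.

That assumption is hard to remove. The monitor of~\cite{vr} learns whether $i$ sent an event to $j$ by asking $j$. If the two are partners, then $i$ sends nothing and $j$ confirms receipt. Secure logs and audits, as in AcTinG~\cite{acting}, constrain what colluders can report, but a log does not show that bits crossed a link. It does not help to test whether $j$ knows the event, because for $f>1$ it has typically received the event from someone else. Wong and Alvisi~\cite{wa} identify redundancy as an obstacle to $k$-resilient equilibria~\cite{adgh} in cooperative services, and propose notions that let colluders deviate among themselves. Recently, Fassman, Kelkar, Marsh and Wu~\cite{fkmw} proved an impossibility result for dissemination fees computed from a public transcript: two validators who share signing keys can simulate a transfer without making it.

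The closest positive results that we know concern a single download. The bandwidth puzzles of Reiter et al.~\cite{reiter} challenge peers simultaneously and rely on a bound on their hashing power. CAPnet~\cite{capnet} forces a colluding cache and client to transfer a fraction of the requested content; it is analysed in idealised models, for a class of attacks, and for a client that does not already hold the content. Proofs of replication and incompressible encodings~\cite{dgo,mw} make copies of a file impossible to compress in storage, once they have been properly encoded. In gossip, however, each copy is produced by a relay, and that relay may be one of the colluders.

\runin{Goal:} For an arbitrary forwarding protocol and an arbitrary coalition, we want the least gain from deviating that any monitoring mechanism with vanishing overhead can guarantee. We keep the synchronous network and the mediator of~\cite{vr}.

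\runin{Challenges:} There are four difficulties.

\emph{Challenge 1: Unobserved Links.} Both ends of a link may lie, and they may share all their secrets in advance.

\emph{Challenge 2: Duplicates.} A duplicate must carry nothing new if it is to replace a lost copy. It must look entirely new if its transfer is to be verified.

\emph{Challenge 3: Colluding Encoders.} Most members of a large coalition hear mainly from other members. What makes a packet look new must come from outside and survive several dishonest hops.

\emph{Challenge 4: Overhead.} The mediator may send only a vanishing fraction of additional traffic, and it does not know who colludes.

\runin{Summary of Contributions:} Let $\inn(A)$ be the expected number of copies of an event that the protocol sends into a set $A$ of peers, and let $\gamma$ be the cost of sending one copy. For fixed $n$ and long streams of long events, the least achievable joint gain of a coalition $K$ is
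\[
\gamma\sum_{j\in K}\ \max_{j\in A\subseteq K}\bigl(\inn(\{j\})-\inn(A)\bigr).
\]
Thus a protocol can be enforced exactly when no peer downloads more than a group of colluders containing it. A second formula gives the gain of a single member when the others are willing to pay for it. The lower bounds need no computational assumption. The upper bounds are attained by one mechanism, for all polynomial-time coalitions at once, under the decisional composite residuosity assumption (Theorem~\ref{thm:main}). They require every peer to have positive utility, and they hold for every discount factor. For eager push, both formulas vanish on every proper subset of the peers (Corollary~\ref{cor:push}). We also show that some cryptographic assumption is necessary for enforcing duplicates that arrive late and can be decoded on their own (Theorem~\ref{thm:owf}). Unlike~\cite{vr}, we do not claim sequential rationality inside a stage.

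The main idea is that a relay re-randomises each ciphertext with an exponent computed from \emph{all the traffic it has received}. In the real execution this has no effect on the plaintext. In an execution that the peers cannot distinguish from the real one, the same packets form a random linear network code, and every duplicate is new information up to the min-cut bound.

Several ingredients are known. Relaying ciphertexts that the relay cannot read, and fixing its randomness through the mediator, come from~\cite{vr}. Simultaneous challenges appear in~\cite{reiter}. Switching between a lossy and an injective mode is due to Peikert and Waters~\cite{pw}; Moran and Wichs~\cite{mw} used it with Damg\aa rd--Jurik encryption to obtain incompressibility. The rank argument is that of algebraic network coding~\cite{acly,km,ho}.

\runin{Paper Organisation:} Section~\ref{sec:model} gives the model and states the results. Section~\ref{sec:mech} describes the mechanism, and Section~\ref{sec:analysis} proves the characterisation. Section~\ref{sec:disc} discusses the assumptions. Appendix~\ref{app:owf} proves that one-way functions are necessary.

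\section{Model}
\label{sec:model}

There is an obedient source, node $0$, which also acts as mediator, and a set $V=\{1,\dots,n\}$ of rational peers, with $n\ge2$. Any two nodes share a reliable, private and authenticated link. The messages of a round are chosen simultaneously and are delivered when the round ends. Rounds are grouped into stages. In each stage the source draws $\nu$ independent, uniformly random \emph{events} of $\ell$ bits, each with an identifier.

A \emph{plan} for an event is a set of triples $(u,v,a)$, meaning that node $u$ sends the event to peer $v\ne u$ at age $a\in\{1,\dots,\rho\}$. If $u$ is a peer, the plan must also contain a triple $(u',u,a')$ with $a'<a$. A \emph{protocol} $\Pi$ is a distribution over plans, with rational probabilities, sampled independently for each event. Let $q_i$ be the probability that the plan reaches $i$. Let $w(u,v)$ be the expected number of triples $(u,v,\cdot)$, with $w(u,0)=0$, and extend $w$ to sets by summation. For $A\subseteq V$, write
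\[
\bar A=(V\cup\{0\})\setminus A,\qquad \inn(A)=w(\bar A,A),\qquad \inn(j)=\inn(\{j\}).
\]

In \emph{eager push} with fanout $f\in\{1,\dots,n-1\}$, the source sends the event to $f$ random peers at age $1$. A peer first reached at age $a<\rho$ sends it to $f$ other random peers at age $a+1$.

\subsection{Utility}

At the end of a stage each peer outputs one value per identifier. It earns $\beta$ for each event that it outputs correctly, and it pays $\gamma/\ell$ for each bit that it sends. Monitoring messages and messages between colluders are charged like all others. Let $u_i^t$ be the earnings of $i$ minus its payments in stage $t$, divided by $\nu$. For a discount factor $\delta\in(0,1)$, the utility of $i$ is
\[
U_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}\E[u_i^t].
\]
We call $\Pi$ \emph{viable} if $\bar u_i=\beta q_i-\gamma w(i,V)$ is positive for every $i$.

The quantities $n,\rho,\Pi,\delta$ and $\beta,\gamma>0$ are fixed. Limits refer to a security parameter $\kappa\to\infty$. The numbers $\nu$ and $\ell$ are efficiently computable and polynomially bounded in $\kappa$, and
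\begin{equation}\label{eq:regime}
\nu=m^2\ \text{ for an integer } m\ge\kappa,\qquad \nu\kappa=o(\ell).
\end{equation}
Long events can be formed by bundling short ones. A quantity is \emph{negligible} if it is $\kappa^{-\omega(1)}$. We ignore the exponentially small errors of sampling with random bits.

\subsection{Notion of Equilibrium}

A program is \emph{efficient} if its running time in stage $t$ is bounded by a polynomial in $\kappa+t$, whatever it receives.

\begin{definition}
An \emph{implementation} of $\Pi$ consists of uniform, efficient, randomised programs for the source and the peers, with $o(\nu\ell/\kappa)$ rounds per stage. When all nodes follow them, the following must hold uniformly over stages: each node $u$ sends each node $v$ an expected $(w(u,v)+o(1))\nu\ell$ bits, and each peer $i$ correctly outputs an expected $(q_i+o(1))\nu$ events.
\end{definition}

An implementation therefore has vanishing overhead and gives $U_i=\bar u_i+o(1)$. It need not keep the redundancy of $\Pi$, since it could replace duplicates by useless traffic. The next definition excludes this.

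\begin{definition}
An implementation is \emph{faithful} if there are $L=(1+o(1))\ell$, $h=o(\ell)$ and a deterministic polynomial-time decoder $D$ for which the following holds when all nodes follow it. Each event $e$ has a plan drawn from $\Pi$ and a fixed starting round $r_e$. For each triple $(u,v,a)$ of the plan, $u$ sends $v$ an $L$-bit packet $y$, labelled with the identifier of $e$, in round $r_e+a$. Moreover $D(y,k)=e$ for some $h$-bit \emph{ticket} $k$ that $v$ obtains during the stage.
\end{definition}

A \emph{deviation} of a coalition $K\subseteq V$ replaces the programs of its members by efficient, possibly non-uniform programs that share a random tape. The \emph{gain} of $i\in K$ is the resulting increase in $U_i$, and the \emph{joint gain} is the sum of these gains over $K$. Adapting~\cite{adgh}, we call an implementation \emph{$k$-resilient} if, for every deviation of at most $k$ peers, the gain of every member is at most $o(1)$. It is \emph{jointly $k$-resilient} if every such deviation has joint gain at most $o(1)$.

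The usual computational notion of equilibrium allows only negligible gains~\cite{dhr}. We obtain this stronger conclusion under the \emph{packet tariff}, where the length of each message between two peers is rounded up to a whole number of $L$-bit packets before it is charged. This is the analogue of the fixed cost per tuple in~\cite{vr}.

\subsection{Central Claim}

For a coalition $K$ and $i,j\in K$, define
\[
g_K(j)=\max_{j\in A\subseteq K}\bigl(\inn(j)-\inn(A)\bigr),\qquad
\ex(K)=\sum_{j\in K}g_K(j),
\]
\[
\ex_i(K)=\sum_{j\in K\setminus\{i\}}\bigl(w(i,j)-w(\bar K,i)\bigr)^+ .
\]
We call $\ex(K)$ the \emph{excess} of $K$ and $\ex_i(K)$ the excess of $i$ in $K$. Both are non-negative. We write DCR for the decisional composite residuosity assumption~\cite{paillier} against polynomial-size circuits.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a viable protocol, and assume~\eqref{eq:regime}.
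\begin{enumerate}
\item In every implementation of $\Pi$, every coalition $K$ has a deviation with joint gain at least $\gamma\ex(K)-o(1)$. For each $i\in K$, it also has a deviation in which $i$ gains at least $\gamma\ex_i(K)-o(1)$.
\item Under DCR, $\Pi$ has a faithful implementation in which every deviation of every coalition $K$ has joint gain at most $\gamma\ex(K)+o(1)$, and gives each $i\in K$ a gain of at most $\gamma\ex_i(K)+o(1)$. When all nodes follow it, each peer sends $O(\kappa\sqrt\nu)$ bits per stage besides its packets.
\item Under DCR and the packet tariff, the joint gain in this implementation is at most negligible if $\ex(K)=0$, and the gain of $i$ is at most negligible if $\ex_i(K)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:push}
Assume DCR and~\eqref{eq:regime}, and consider eager push with $\beta>\gamma f$. Let $q'$ be the probability that a given peer is reached before age $\rho$.
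\begin{enumerate}
\item The protocol has a faithful $(n-1)$-resilient implementation.
\item If $q'\le1-1/n$, that implementation is $n$-resilient. Otherwise no implementation is even jointly $n$-resilient.
\item If the source uses fanout $f+1$ and the peers use fanout $f$, there is always a faithful $n$-resilient implementation.
\end{enumerate}
In each positive case, gains are at most negligible under the packet tariff.
\end{corollary}

Call a triple $(i,j,a)$ with $i\in V$ a \emph{late duplicate} if its plan reaches $j$ at age at most $a-2$. Eager push with $\rho\ge3$ has late duplicates with positive probability.

\begin{theorem}\label{thm:owf}
Assume~\eqref{eq:regime}, and let $\Pi$ have late duplicates with positive probability. If $\Pi$ has a faithful, jointly $2$-resilient implementation, then one-way functions exist. In every faithful implementation, some pair with unbounded computation has joint gain $\Omega(1)$.
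\end{theorem}

\section{Monitoring Mechanism}
\label{sec:mech}

A stage has a setup round $0$, dissemination rounds $1,\dots,R$ with $R=m+\rho-1$, and four closing rounds. All random choices are made afresh in each stage.

\subsection{Cipher}

Let $N=p_1p_2$ be a $\kappa$-bit product of two random primes of equal length. Let $s$ be the least integer with $N^s\ge2^\ell$, and let $\G=\Z^*_{N^{s+1}}$. We use three facts from Damg\aa rd and Jurik~\cite{dj}.

\smallskip
\emph{Logarithms.} The element $1+N$ generates the subgroup of elements congruent to $1$ modulo $N$. This subgroup has order $N^s$, and logarithms in it are efficiently computable from $N$ alone.

\emph{Decryption.} There is a homomorphism $\Dec:\G\to\Z_{N^s}$ with $\Dec(1+N)=1$, whose kernel consists of the $N^s$-th powers. It is efficiently computable given $p_1$ and $p_2$.

\emph{Indistinguishability.} Let $c$ be a random $N^s$-th power, with $s$ polynomially bounded. Under DCR, $(N,c)$ and $(N,(1+N)c)$ are computationally indistinguishable.
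\smallskip

For $y\in\G$, the \emph{header} $\bar y$ is the integer $y\bmod N$, viewed as an element of $\G$. The \emph{body} $b(y)\in\Z_{N^s}$ is defined by $y=\bar y\,(1+N)^{b(y)}$, as in~\cite{osy,rs}. Anyone can compute both, and
\begin{equation}\label{eq:body}
b(y)=\Dec(y)-\Dec(\bar y).
\end{equation}
A packet consists of a $\kappa$-bit label and an element of $\G$. Since $N^{s+1}<2^{\ell+2\kappa}$, we can take $L=\ell+3\kappa$. We also use a pseudo-random generator $G$, which exists under DCR~\cite{hill}.

\subsection{Schedule}

The source draws a plan for each event and splits the events into $m$ batches of $m$. An event of the $b$-th batch has age $a$ in round $b+a-1$. Each triple of each plan thus becomes a \emph{transmission}, with a sender, a receiver and a round. Let $T_r(u,v)$ count these transmissions from $u$ to $v$ in round $r$. Always $T_r(u,v)\le\rho m$. A round is \emph{full} if $\rho\le r\le m$, and in a full round $\E[T_r(u,v)]=m\,w(u,v)$.

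The source adds further transmissions, called \emph{pads}, which carry no event and are not counted in $T_r$. In round $r\in\{0,\dots,R\}$ it sends each peer $P_r$ pads, where
\[
P_r=\lceil m^{2/3}\rceil\ \text{ if }\rho\le r<m,\qquad P_r=\lceil m^{7/4}\rceil\ \text{ otherwise}.
\]
There are $O(m^{7/4})=o(\nu)$ pads. The \emph{schedule} is the set of all transmissions, including pads. Let $T=O(\nu)$ be a fixed upper bound on its size.

Write $\sigma\prec\tau$ if the receiver of $\sigma$ is the sender of $\tau$ and $\sigma$ belongs to an earlier round. A \emph{chain} is a non-empty sequence $\sigma_1\prec\dots\prec\sigma_k$. Chains are \emph{disjoint} if they share no transmission. If $\tau$ is sent by a peer, its \emph{parent} $\pi(\tau)\prec\tau$ is the first transmission of the same event to that peer, with ties broken by sender.

\subsection{Strategy}

\runin{Setup.} In round $0$ the source sends every peer the schedule, $N$, a random $N^s$-th power $c$, and independent uniform coefficients $\lambda_{\tau\sigma}\in\{0,\dots,N-1\}$ for all pairs $\sigma\prec\tau$. It gives each peer a private seed and keeps one for itself. A node expands its seed into one pseudo-random $z_\tau\in\Z_{N^s}$ for each transmission $\tau$ that it sends. For each event $e$ the source draws a secret $\kappa$-bit key $k_e$ and sets $\mu_e=e\oplus G(k_e)$, read as an integer below $2^\ell$.

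\runin{Dissemination.} In a transmission $\tau$ of event $e$, the source sends $y_\tau=(1+N)^{\mu_e}c^{z_\tau}$. In a pad it sends $y_\tau=c^{z_\tau}$. A peer sends
\begin{equation}\label{eq:packet}
y_\tau=y_{\pi(\tau)}\,c^{x_\tau},\qquad
x_\tau=\Bigl(z_\tau+\sum_{\sigma\prec\tau}\lambda_{\tau\sigma}\,b(y_\sigma)\Bigr)\bmod N^s .
\end{equation}
The label is the identifier of the event or the number of the pad.

A peer reads up to $T$ packets from each message and keeps a \emph{log}. For each transmission scheduled to it so far, the log holds the group element that arrived with the right round, sender and label, or $\bot$ if none did. Once its log contains $\bot$, the peer stops using~\eqref{eq:packet}. It then performs each remaining transmission as soon as it is due and the peer holds a packet of that event, by passing on that packet unchanged. In either mode, $z_\tau$ is used for nothing but transmission $\tau$.

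\runin{Audit.} The source knows all the seeds. It can therefore compute the \emph{reference execution}, in which all nodes follow the strategy, and it does not need $p_1,p_2$ to do so. In each round $r\in\{1,\dots,R\}$, together with that round's packets, it sends all peers a fresh uniform challenge $\xi_r\in\mathbb F_{2^{3\kappa}}$. In round $r+1$ each peer answers with the \emph{fingerprint} of its log up to round $r$. This is the value at $\xi_r$ of the polynomial whose coefficients are the blocks of a fixed-length encoding of the log. For large $\kappa$, two different logs have the same fingerprint with probability at most $2^{-2\kappa-1}$. The audit \emph{passes} if all answers are those of the reference execution.

\runin{Settlement.} In round $R+2$ the source announces whether the audit passed. Let $C_i$ be the number of bits that $i$ sends in the reference execution. If the audit failed, each peer $i$ pays a \emph{fine} in round $R+3$ by sending $C_i$ arbitrary bits to the source. In round $R+4$, the last one, the source sends tickets. It sends them to all peers if the audit passed, and otherwise to those that paid. Peer $i$ gets $(p_1,p_2,k_e)$ for each event $e$ whose plan reaches $i$. It outputs $\Dec(y)\oplus G(k_e)$ for a packet $y$ of that event.

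\subsection{Realised Utility}

The stage utility of $i$ in the reference execution depends only on the schedule. It is
\[
u_i^*=\frac1\nu\Bigl(\beta\cdot\#\{\text{events whose plan reaches }i\}-\frac\gamma\ell\,C_i\Bigr).
\]
When all nodes follow the strategy, $U_i=\E[u_i^*]$. We call a schedule \emph{typical} if

\smallskip
\textbf{T1.} $|T_r(u,v)-m\,w(u,v)|\le m^{2/3}/n^2$ for all $u,v$ and all full rounds $r$;

\textbf{T2.} $u_i^*\ge0$ for every peer $i$.

\section{Analysis}
\label{sec:analysis}

We first show that the audit certifies traffic up to a maximum flow. We then bound the utility of a coalition from above and from below, and combine the bounds. Throughout, $\Pi$ is viable and $\kappa$ is large.

\subsection{Correctness}

\begin{lemma}\label{lem:impl}
The mechanism is a faithful implementation of $\Pi$. Its schedule is typical except with negligible probability.
\end{lemma}

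\begin{proof}
Since $\Dec(c)=0$, induction along parents gives $\Dec(y_\tau)=\mu_e$ for every transmission $\tau$ of $e$. Hence any one packet and a ticket of $O(\kappa)$ bits determine $e$. Packets have $(1+o(1))\ell$ bits and there are $o(\nu)$ pads. The other messages of the source have $O(\nu^2\kappa)=o(\nu\ell)$ bits in total, by~\eqref{eq:regime}. Besides packets, a peer sends $3\kappa R$ bits. This proves the first statement.

In a full round, $T_r(u,v)$ is a sum of $\rho m$ independent indicators. By Hoeffding's inequality and a union bound, T1 fails with probability $\exp(-\Omega(m^{1/3}))$. Up to an $o(1)$ term, $u_i^*$ is an average of $\nu$ independent bounded variables with mean $\bar u_i>0$. So T2 fails with probability $\exp(-\Omega(\nu))$.
\end{proof}

The next lemma turns the cuts of $w$ into flows that respect the order of the rounds.

\begin{lemma}\label{lem:flow}
Fix a typical schedule, a coalition $K$ and $j\in K$.

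\textbf{F1.} Let $X$ be the set of transmissions sent by nodes of $\bar K$, and let $W$ be the set of transmissions received by $j$. There are at least $|W|-\nu g_K(j)$ disjoint chains from $X$ to $W$.

\textbf{F2.} Let $i\in K\setminus\{j\}$. For $1\le r\le R$, let $X_r$ be the set of transmissions from $\bar K$ to $i$ in round $r-1$, and let $F_r=\min\{|X_r|,T_r(i,j)\}$. There are $F_r$ disjoint chains from $X_r$ to the transmissions from $i$ to $j$ in round $r$, and
\[
\sum_{r}\bigl(T_r(i,j)-F_r\bigr)\le\nu\bigl(w(i,j)-w(\bar K,i)\bigr)^+ .
\]
\end{lemma}

\begin{proof}
\textbf{F1.} By Menger's theorem it suffices to bound the size of any set $S$ of transmissions that meets every chain from $X$ to $W$. Call a transmission \emph{live} if it ends a chain that starts in $X$ and avoids $S$. For $v\in K$, let $t_v$ be the first round in which $v$ receives a live transmission, or $\infty$ if there is none. Then $t_j=\infty$. A transmission of round $r$ that is not in $S$ is live whenever its sender is in $\bar K$ or is a member $u$ with $t_u<r$. In particular, $S$ contains all pads sent to $j$.

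If $t_v=0$ for every member $v\ne j$, then $W\subseteq S$ and we are done. Otherwise $S$ also contains the $P_0$ pads of round $0$ sent to some member other than $j$.

Let $A_r=\{v\in K:t_v>r\}$, so that $j\in A_r\subseteq K$. Every transmission that enters $A_r$ from outside in round $r$ belongs to $S$, unless its sender is a member $u$ with $t_u=r$. Over the whole stage there are at most $n^2\rho m$ such exceptions. By T1, the number of transmissions other than pads that enter $A_r$ in a full round is at least
\[
m\inn(A_r)-m^{2/3}\ \ge\ m\inn(j)-m\,g_K(j)-m^{2/3}\ \ge\ \sum_uT_r(u,j)-m\,g_K(j)-2m^{2/3}.
\]
There are at most $m$ full rounds. The other rounds contribute at most $2n\rho^2m$ elements to $W$ besides pads. Therefore
\[
|S|\ \ge\ |W|+P_0-\nu g_K(j)-2m^{5/3}-n^2\rho m-2n\rho^2m\ \ge\ |W|-\nu g_K(j),
\]
because $P_0\ge m^{7/4}$.

\textbf{F2.} Each element of $X_r$ precedes each transmission that $i$ sends in round $r$, so any matching gives the chains. If $\rho\le r-1<m$, then rounds $r-1$ and $r$ are both full. By T1,
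\[
T_r(i,j)-|X_r|\le m\bigl(w(i,j)-w(\bar K,i)\bigr)+\frac{n+1}{n^2}\,m^{2/3}-P_{r-1}\le m\bigl(w(i,j)-w(\bar K,i)\bigr).
\]
There are at most $m$ such rounds. In every other round, $|X_r|\ge P_{r-1}\ge\rho m\ge T_r(i,j)$.
\end{proof}

We now come to the central step. A \emph{slot} of peer $j$ is the message that one other peer sends it in one round, or the list of packets that the source sends it in one round. The setup data and the challenges are not part of any slot. Put
\[
\Delta_0=\bigl(T+n(R+1)+3\bigr)\kappa=O(\nu\kappa).
\]

\begin{lemma}\label{lem:audit}
Assume DCR. Fix a deviation of $K$, a stage $t\le\kappa$, a member $j$ and a round $r\in\{1,\dots,R\}$. Let $X$ be a set of transmissions with senders in $\bar K$, efficiently determined by the schedule. Let $Q$ be a set of slots of $j$ in rounds $0,\dots,r$. Suppose that changing $z_X=(z_\tau)_{\tau\in X}$, with all else fixed, can change what $j$ receives up to round $r$ only in the slots of $Q$.

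Let $F$ be the maximum number of disjoint chains from $X$ to the transmissions that $j$ receives up to round $r$. Then the following event has negligible probability: $j$ gives the reference answer to $\xi_r$, and the slots of $Q$ carry at most $F\ell-\Delta_0$ bits in total.
\end{lemma}

\begin{proof}
\emph{Step 1: changing the experiment.} Stop the game when $j$ answers $\xi_r$. The stopped game, the reference execution and the event in question can all be computed in polynomial time without the factorisation of the modulus of stage $t$. We make two changes in that stage. First, all values $z_\tau$ with senders in $\bar K$ become independent and uniform. The seeds of these nodes are used only to generate those values, so this changes the probability of the event negligibly. Second, we replace $c$ by $(1+N)c$, so that $\Dec(c)=1$. By indistinguishability this change is also negligible. It suffices to bound the probability in the new experiment.

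\emph{Step 2: the packets form a linear code.} In this step $y_\tau$ denotes the packet of the reference execution. Let $d_\tau=\Dec(y_\tau)$, and let $H=(\bar y_\tau)_\tau$ be the vector of all headers. For a transmission sent by a peer, \eqref{eq:body} and~\eqref{eq:packet} give
\[
d_\tau=d_{\pi(\tau)}+z_\tau+\sum_{\sigma\prec\tau}\lambda_{\tau\sigma}\bigl(d_\sigma-\Dec(\bar y_\sigma)\bigr)\pmod{N^s}.
\]
For the source, $d_\tau=\mu_e+z_\tau$, or $d_\tau=z_\tau$ for a pad. Define a matrix $\Lambda$ by $\Lambda_{\tau\sigma}=\lambda_{\tau\sigma}+\mathbf 1[\sigma=\pi(\tau)]$ if $\sigma\prec\tau$, and $\Lambda_{\tau\sigma}=0$ otherwise. It is nilpotent, and
\begin{equation}\label{eq:code}
d=M\bigl(z+\psi(H)\bigr),\qquad M=(I-\Lambda)^{-1}=\sum_{k\ge0}\Lambda^k,
\end{equation}
where the function $\psi$ depends only on $N$, the schedule, the coefficients and the values $\mu_e$.

Take $F$ disjoint chains as in the statement, with first elements $X'$ and last elements $W'$. The determinant of the submatrix $M_{W',X'}$ is an integer polynomial of degree at most $T^2$ in the entries $\Lambda_{\tau\sigma}$ with $\sigma\prec\tau$. Set these entries to $1$ on consecutive pairs of the chosen chains and to $0$ elsewhere. The submatrix then becomes a permutation matrix, so the polynomial is non-zero modulo each of $p_1$ and $p_2$. The actual entries are independent and uniform modulo each prime. By the Schwartz--Zippel lemma, $M_{W',X'}$ is invertible over $\Z_{N^s}$ except with probability $T^2(1/p_1+1/p_2)$, which is negligible.

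Now fix all random choices other than $z_X$ and $\xi_r$, in such a way that this submatrix is invertible. This includes the earlier stages and the coalition's tape. Let $Y$ be the reference log of $j$ up to round $r$; it is a function of $z_X$. For any values $Y^*$ and $H^*$, the event $\{Y=Y^*,\ H=H^*\}$ fixes $d_{W'}$ and $\psi(H)$. By~\eqref{eq:code} it then determines $z_{X'}$ from the other coordinates of $z$, so its probability is at most $N^{-sF}$. There are at most $N^T$ header vectors, so
\begin{equation}\label{eq:entropy}
\Pr[Y=Y^*]\le N^{T-sF}\le2^{\kappa T-\ell F}\qquad\text{for every }Y^*.
\end{equation}

\emph{Step 3: a short input cannot pass.} Let $v$ be the contents of the slots of $Q$ in the actual execution. The challenge $\xi_r$ is delivered only at the end of round $r$, so $(v,Y)$ is independent of $\xi_r$. By hypothesis, the answer of $j$ is a function of $(v,\xi_r)$.

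Call a log \emph{plausible} for $v$ if its fingerprint equals this answer for more than a $2^{-\kappa}$ fraction of the challenges. Fewer than $2^{\kappa+1}$ logs are plausible for a given $v$. Otherwise, by inclusion--exclusion, the agreement sets of $2^{\kappa+1}$ of them would have a union of measure greater than
\[
2^{\kappa+1}\cdot2^{-\kappa}-\tfrac12\,2^{2\kappa+2}\cdot2^{-2\kappa-1}=1 .
\]

Let $B=F\ell-\Delta_0$. We may assume $B\ge0$, and $B$ is polynomially bounded. At most $(B+1)^{|Q|}2^B\le2^{B+n(R+1)\kappa}$ values of $v$ have total length at most $B$. By~\eqref{eq:entropy}, the probability that $Y$ is plausible for one of these values is at most
\[
2^{B+n(R+1)\kappa}\cdot2^{\kappa+1}\cdot2^{\kappa T-\ell F}=2^{1-2\kappa}.
\]
If $Y$ is not plausible for the actual $v$, the answer is correct with probability at most $2^{-\kappa}$.
\end{proof}

The reductions in Step~1 may be non-uniform. The bound is therefore uniform over the polynomially many choices of $t$, $r$, $j$ and $Q$ used below.

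\subsection{Utility Analysis}

\subsubsection{Upper Bounds}

Let $\Delta=\Delta_0+3\kappa T$. By~\eqref{eq:regime}, $\Delta=O(\nu\kappa)<L$.

\begin{lemma}\label{lem:traffic}
Assume DCR. Fix a deviation of $K$ and a stage $t\le\kappa$. Except with negligible probability, the schedule is typical and, if the audit passes, the following hold.

\textbf{A1.} Each member sends each node of $\bar K$ at least as many bits as in the reference execution.

\textbf{A2.} For each $j\in K$, the number of bits that the other members send to $j$ falls short of its reference value by at most $\nu\ell\,g_K(j)+\Delta$.

\textbf{A3.} For distinct $i,j\in K$ and $1\le r\le R$, the message from $i$ to $j$ in round $r$ has at least $L\,T_r(i,j)-\ell\,(T_r(i,j)-F_r)-\Delta$ bits, with $F_r$ as in F2.
\end{lemma}

\begin{proof}
The final log of a peer outside $K$ is independent of $\xi_R$. If it differs from the reference log, the audit passes with negligible probability. We may thus assume that all these logs equal the reference logs. The members have then sent these peers every scheduled packet. They have also sent the source every answer, since the audit passes. This gives A1. It also follows that each node of $\bar K$ has filled its slots with exactly the reference packets.

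For A2, apply Lemma~\ref{lem:audit} with $r=R$, with $X$ and $W$ as in F1, and with $Q$ the set of all slots of $j$. Its hypothesis holds because the setup data sent to $j$ and the challenges do not depend on $z_X$. By F1, the slots carry at least
\[
\bigl(|W|-\nu g_K(j)\bigr)\ell-\Delta_0\ \ge\ |W|L-\nu\ell\,g_K(j)-\Delta
\]
bits. In the reference execution they carry $|W|L$ bits. The contribution of $\bar K$ is the same in both executions, which gives A2.

For A3, apply Lemma~\ref{lem:audit} with $X=X_r$ and with $Q$ consisting of the single slot from $i$ in round $r$. The values $z_X$ are used only in packets sent to $i$ in round $r-1$. Up to round $r$, they can therefore affect what $j$ receives only through $Q$. By F2 this slot carries at least $F_r\ell-\Delta_0$ bits, which gives A3.
\end{proof}

\begin{lemma}\label{lem:secret}
Under any deviation, the probability that a peer correctly outputs an event $e$ without having been sent $k_e$ by the source is negligible.
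\end{lemma}

\begin{proof}
Before the last round, the execution depends on $(e,k_e)$ only through $\mu_e$. Since $e$ is uniform, $\mu_e$ is independent of $k_e$. Keys that other peers receive in the last round cannot affect this peer's output. If the peer is not sent $k_e$, its output is thus a guess made independently of $k_e$, given $\mu_e$. The guess is correct only if $G(k_e)$ takes one particular value. Every particular value has negligible probability, because $G$ is pseudo-random.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume DCR. The mechanism satisfies the bounds on gains in parts 2 and 3 of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Fix a deviation and a stage $t\le\kappa$. We exclude the exceptional events of Lemmas~\ref{lem:traffic} and~\ref{lem:secret}. Since $u_i^t\le\beta$ and $u_i^*$ is bounded, they contribute at most a negligible amount to $\E[u_i^t-u_i^*]$. No member then earns more than in the reference execution.

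Suppose that the audit fails. A member that pays its fine sends at least $C_i$ bits, so $u_i^t\le u_i^*$. A member that does not pay earns nothing, so $u_i^t\le0\le u_i^*$ by T2.

Suppose that the audit passes. By A1 and A2,
\[
\sum_{i\in K}(u_i^t-u_i^*)\le\gamma\ex(K)+\frac{\gamma n\Delta}{\nu\ell}.
\]
By A1, A3 and F2, each $i\in K$ satisfies
\[
u_i^t-u_i^*\le\gamma\ex_i(K)+\frac{\gamma nR\Delta}{\nu\ell}.
\]
Both error terms are $o(1)$ by~\eqref{eq:regime}.

Now consider the packet tariff. The reference utilities are unchanged, because reference messages between peers consist of whole packets. If $\ex(K)=0$, the shortfall in A2 is at most $\Delta<L$. After rounding, the members are charged for at least as many packets to $j$ as in the reference execution. So $\sum_{i\in K}u_i^t\le\sum_{i\in K}u_i^*$. If $\ex_i(K)=0$, then F2 gives $F_r=T_r(i,j)$ for all $r$ and $j$. The same rounding argument, applied to A3, gives $u_i^t\le u_i^*$.

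Finally, take expectations and the discounted average over stages. The stages after $\kappa$ add at most $O(\delta^\kappa)$ to any gain, which is negligible.
\end{proof}

\subsubsection{Lower Bounds}

The matching deviation lets each member simulate a group of its partners, using only the messages that enter that group.

\begin{lemma}\label{lem:relay}
Fix any implementation of $\Pi$ and a coalition $K$. For each $j\in K$, choose a set $A_j$ with $j\in A_j\subseteq K$. There is a deviation in which each $i\in K$ gains at least
\[
\gamma\sum_{j:\ i\in A_j\setminus\{j\}}\bigl(w(i,j)-w(\bar A_j,i)\bigr)-o(1).
\]
\end{lemma}

\begin{proof}
The members take the coins of their prescribed programs from the shared tape. Call the messages of the resulting obedient execution \emph{prescribed}, and number the rounds consecutively across stages. Only the links from $i$ to $j$ with $i\in A_j\setminus\{j\}$ change. On such a link, $i$ omits its prescribed message of round $r+1$. It sends instead the prescribed messages addressed to it in round $r$ by the nodes of $\bar A_j$.

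We claim that, at the end of round $r$, each member $j$ knows all prescribed messages addressed to it up to round $r$, and all prescribed messages entering $A_j$ up to round $r-1$. Suppose that this holds for $r$. Then every member can compute what it must send in round $r+1$. When that round ends, $j$ knows all prescribed messages entering $A_j$ up to round $r$. It also knows the coins of $A_j$. It can therefore run the programs of $A_j$ and compute the messages of round $r+1$ that they would have sent it. Its other messages arrive unchanged. This proves the claim.

Every output is thus unchanged, and so is every message to or from a node outside $K$. On a modified link, $i$ saves an expected $(w(i,j)+o(1))\nu\ell$ bits per stage and relays an expected $(w(\bar A_j,i)+o(1))\nu\ell$ bits. Delimiting a relayed message of length $x$ takes $O(\log(x+2))$ bits. By concavity this adds an expected $O(\log\kappa)$ bits per round, or $o(\nu\ell)$ per stage. A relay that falls in the next stage is only discounted more.
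\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 follow from Lemmas~\ref{lem:impl} and~\ref{lem:upper}. For part 1, note that whenever $j\in A$,
\[
\inn(j)-\inn(A)=\sum_{i\in A\setminus\{j\}}\bigl(w(i,j)-w(\bar A,i)\bigr).
\]
Apply Lemma~\ref{lem:relay} with each $A_j$ attaining the maximum in $g_K(j)$. The gains sum to at least $\gamma\ex(K)-o(1)$. To favour a given member $i$, take $A_j=K$ if $w(i,j)>w(\bar K,i)$, and $A_j=\{j\}$ otherwise. Then $i$ gains at least $\gamma\ex_i(K)-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:push}]
By symmetry, $w(0,j)=f/n$ and $w(i,j)=q'f/(n-1)$ for distinct peers $i,j$. The protocol is viable, since $\bar u_i=\beta q_i-\gamma q'f\ge q_i(\beta-\gamma f)>0$.

If some peer lies outside $K$, then $w(\bar K,i)\ge w(i,j)$ for all $i,j\in K$. So $\ex_i(K)=0$ for every member, which proves part 1.

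For $K=V$ we have
\[
\ex_i(V)=f\bigl(q'-1+1/n\bigr)^+,\qquad \inn(j)-\inn(V)=f\bigl(q'-1+1/n\bigr).
\]
If $q'\le1-1/n$, every $\ex_i(V)$ vanishes. Otherwise $\ex(V)>0$. This proves part 2.

If the source uses fanout $f+1$, the protocol is still viable, and $w(0,i)=(f+1)/n\ge f/(n-1)\ge w(i,j)$ because $f\le n-1$. All the individual excesses vanish, which proves part 3. The statement about the packet tariff is part 3 of Theorem~\ref{thm:main}.
\end{proof}

The theorem applies equally to sparse overlays. Take a connected $d$-regular graph on $V\cup\{0\}$ and suppose that $\beta>\gamma d$. In flooding, with $\rho$ large enough, every node sends each event once to each neighbouring peer. Then $\inn(j)=d$, and $\inn(A)$ is the number of edges leaving $A$. Under DCR, flooding therefore has a jointly $n$-resilient implementation if and only if the overlay is $d$-edge-connected. It always has a $d$-resilient one, since each member of a coalition of at most $d$ peers has a neighbour outside the coalition.

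\section{Discussion}
\label{sec:disc}

Our equilibrium statements concern a reliable network, but the mechanism keeps the benefit of redundancy when packets are lost or peers crash. Every packet that an obedient peer derives from uncorrupted packets still decrypts correctly. A peer that stays connected to the source and pays the fine thus recovers every event of which it received any copy. A fault at most doubles its upload for that stage. We do not analyse incentives in the presence of such faults.

Two timing assumptions matter. Lemma~\ref{lem:audit} needs each answer to be sent before any message that depends on the challenge can arrive. Lemma~\ref{lem:secret} needs the end of the stage to be a deadline, so that tickets cannot usefully be shared. The bounds on traffic in Lemma~\ref{lem:traffic} do not use this deadline.

The bounds on gains hold anew from the start of each stage, because the programs carry no state between stages, and every sanction is applied by the source. We have not specified an optimal continuation for a peer that already knows the audit will fail, so the equilibrium is not claimed to be sequential. Computation is free in our model, and the source recomputes the whole execution. It remains open whether this work can be distributed among the peers, and whether one-way functions alone suffice for part 2 of Theorem~\ref{thm:main}.

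\appendix
\section{Necessity of One-Way Functions}
\label{app:owf}

We prove Theorem~\ref{thm:owf}. The deviating pair replaces each late duplicate by a short hash, as in Slepian--Wolf coding~\cite{sw}. To decode the hash efficiently it uses the following result of Impagliazzo and Luby~\cite{il}.

\smallskip
\emph{Suppose that one-way functions do not exist. Let $\Phi$ be a polynomial-time function, $\zeta$ an efficiently samplable input, and $\eta$ an inverse polynomial in $\kappa$. Then there is a probabilistic polynomial-time algorithm $\mathcal I$ such that, for infinitely many $\kappa$, the pairs $(\mathcal I(\Phi(\zeta)),\Phi(\zeta))$ and $(\zeta,\Phi(\zeta))$ have statistical distance at most $\eta$.}
\smallskip

Fix a faithful implementation with parameters $L$, $h$ and $D$. Choose peers $i,j$ for which the expected number $\theta$ of late duplicates $(i,j,\cdot)$ in a plan is positive.

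\runin{A duplicate has few possible values.} Call $y\in\{0,1\}^L$ a \emph{copy} of $e\in\{0,1\}^\ell$ if $D(y,k)=e$ for some ticket $k$. Each $y$ is a copy of at most $2^h$ events. Call $e$ \emph{heavy} if it has more than $2^{L-\ell+h+\kappa}$ copies. There are at most $2^{L+h}$ pairs consisting of an event and one of its copies, so at most a $2^{-\kappa}$ fraction of all events are heavy. Let $C(y)$ be the set of all copies of the non-heavy events of which $y$ is a copy. Then
\[
|C(y)|\le2^{L-\ell+2h+\kappa}.
\]
Let $\varphi$ be a uniformly random linear map from $L$ bits to $L-\ell+2h+2\kappa=o(\ell)$ bits. For any fixed $y$ and $y'$, the probability that some element of $C(y)\setminus\{y'\}$ has the same hash as $y'$ is at most $2^{-\kappa}$.

\runin{Decoding.} Let $\zeta$ consist of all random choices of an obedient first stage, the map $\varphi$, and a uniform index $(\mathit{id},a)$ made of an identifier and an age. Suppose that $(i,j,a)$ is a late duplicate in the plan of event $\mathit{id}$. Let $y'$ be its packet, let $y$ be the first packet of that event received by $j$ (with ties broken by sender), and put
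\[
\Phi(\zeta)=(\varphi,\mathit{id},a,y,\varphi(y')).
\]
Otherwise put $\Phi(\zeta)=(\varphi,\mathit{id},a,\bot)$.

Draw $\zeta''$ from the conditional distribution of $\zeta$ given $\Phi(\zeta)$. When the index is that of a late duplicate, let $y''$ be the corresponding packet in $\zeta''$. Since $\zeta''$ has the same distribution as $\zeta$, its event $\mathit{id}$ is heavy with probability at most $2^{-\kappa}$. If that event is not heavy, faithfulness gives $y''\in C(y)$, and we also have $\varphi(y'')=\varphi(y')$. The map $\varphi$ is independent of $(y,y')$. Hence the probability that the index is a late duplicate and $y''\ne y'$ is at most $2^{1-\kappa}$.

Using $\mathcal I$ in place of the exact sampler adds at most $\eta$, for infinitely many $\kappa$. Summing over the $\nu\rho$ indices, all late duplicates from $i$ to $j$ in the stage are decoded correctly except with probability $\nu\rho(\eta+2^{1-\kappa})$.

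\runin{The deviation.} The pair takes $\varphi$ from its shared tape and deviates in the first stage only. Whenever $j$ first receives a packet of an event, it tells $i$ the identifier in the next round. Peer $i$ thus recognises each late duplicate before sending it, and sends its label and hash instead. Peer $j$ decodes the hash as above and feeds the result to its prescribed program. Notifications and delimiters take $o(\nu\ell)$ bits.

If all decodings succeed, both programs see exactly the obedient execution, and so do all other nodes. The pair saves an expected $(\theta-o(1))\nu\ell$ bits in the first stage. If a decoding fails, the loss in discounted utility is at most a polynomial $B(\kappa)$. This polynomial does not depend on $\mathcal I$, because the running times of the prescribed programs bound the number of bits that the pair sends. Choose $\eta$ so that $\nu\rho\,\eta B=o(1)$. The joint gain is then at least
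\[
(1-\delta)\gamma\theta-o(1)
\]
for infinitely many $\kappa$. So if one-way functions do not exist, the implementation is not jointly $2$-resilient. A pair with unbounded computation can use the exact sampler, and obtains this gain for all large $\kappa$ without any assumption. \qed

\end{document}
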